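# Minimax Optimal Error Schedules for Generalized Value Iteration of Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the iteration-dependent relative errors of generalized value iteration can be scheduled so as to improve the control law. We consider undiscounted deterministic problems in which the optimal cost of the successor state is at most $\varphi\ge1$ times the utility, and the initial function lies between two given multiples of the optimal cost. For arbitrary upper and lower error factors, two scalar recursions give the exact worst-case cost of the greedy control law after $N$ iterations. One scalar system with a Lipschitz utility is a worst case for all schedules and all $N$. When the ratio of the two factors is prescribed at each iteration, it is minimax optimal to rescale the first iterate once and then keep the upper factor equal to one. This schedule is the only optimal one whenever its guarantee is finite. In particular, from the zero initial function, no positive weighting of the stage costs has a better worst case than equal weights, and none stabilizes the whole class if $N<\ln\varphi/\ln(1+1/\varphi)$.

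*Keywords:* Adaptive dynamic programming, value iteration, approximation errors, model predictive control, worst-case analysis.

## 1. INTRODUCTION

Value iteration is a basic method of adaptive dynamic programming, and in practice each of its steps is approximate. Wei and Liu [2014] studied a generalized version with a positive semi-definite initial function, in which the $i$th iterate may exceed its target by a factor $\vartheta_i$. They treated these factors as design variables and proposed a criterion on them to keep the iterates near the optimum. This raises a question which their criterion does not address. If the factors may be designed, which ones give the best control law after $N$ iterations? Can a deliberate error be better than none?

There are reasons to expect that it can. An error factor that does not depend on the state is equivalent to a weighting of the stage costs in model predictive control (MPC), and many weightings have been proposed. They include final weights (Grüne et al. [2010]; Köhler et al. [2023]), increasing weights (Alamir [2018]), discounting (Granzotto et al. [2021]; Moldenhauer et al. [2026]), and more general profiles (Benahmed et al. [2022]; Schwenkel et al. [2024]). The factors $\vartheta_i=i/(i+1)$ give the Cesàro value iteration of Mair et al. [2025]. They also give the undiscounted form, with zero anchor, of anchored value iteration, which accelerates the decay of the Bellman residual (Lee and Ryu [2023]).

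The closest worst-case analysis is that of Grüne [2009] and Grüne et al. [2010]. It treats equal weights and a final weight through a linear program, with counterexamples when the value of the program is negative. For inexact iterations, Lincoln and Rantzer [2006] bounded the iterates, and Heydari [2015] gave sufficient conditions for stability. The recent analysis of stopping rules by Granzotto et al. [2026] assumes exact iterations. We know of no exact worst-case cost for an arbitrary schedule, and of no result identifying the best schedule.

Both are obtained here, under the assumptions of Section 2. First, the cost of the greedy control law is bounded for every schedule. Second, this bound is shown to be exact, on a problem that does not depend on the schedule. Third, the bound is minimized over all schedules. Apart from one rescaling, needed only if the initial function may exceed the optimal cost, the best design lets the iterate reach its target but never exceed it. Finally, the formulas are evaluated for several familiar weightings.

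## 2. PROBLEM FORMULATION

Consider the system and performance index

$$x_{k+1}=F(x_k,u_k),\qquad \sum_{k=0}^{\infty}U(x_k,u_k), \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $F(0,0)=0$, and the utility $U$ is positive definite. Let $J^*$ be the optimal cost and $J^v$ the cost of a control law $v$. For $V\ge0$, define

$$TV(x)=\inf_u\{U(x,u)+V(F(x,u))\}. \tag{2}$$

Bellman's equation is $TJ^*=J^*$. The iteration starts from a function $\Psi$.

**Assumption 1.** $J^*$ is finite and, for a given constant $\varphi\ge1$,

$$J^*(F(x,u))\le\varphi\,U(x,u)\quad\text{for all }x,u. \tag{3}$$

**Assumption 2.** $\underline\psi J^*\le\Psi\le\bar\psi J^*$ for given finite constants with $0\le\underline\psi\le\min\{1,\bar\psi\}$ and $(\underline\psi,\bar\psi)\ne(1,1)$.

Condition (3) is that of Lincoln and Rantzer [2006]. It is the limiting form of condition (18) in Wei and Liu [2014] when their constants $\varphi_i$ are at most $\varphi$. The case $\Psi=0$ corresponds to $\underline\psi=\bar\psi=0$. Throughout, $\rho=\varphi/(1+\varphi)$, $a_+=\max\{a,0\}$, and a positive number divided by zero is $\infty$.

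## 3. GENERALIZED VALUE ITERATION WITH SCHEDULED APPROXIMATION ERRORS

### 3.1 Derivation of the Scheduled Iteration

A *schedule* consists of numbers $0<\underline\vartheta_i\le\bar\vartheta_i<\infty$, $i=1,2,\ldots$. A *run* is any sequence of functions with

$$\hat V_0=\Psi,\qquad \underline\vartheta_i\,T\hat V_{i-1}\le\hat V_i\le\bar\vartheta_i\,T\hat V_{i-1}. \tag{4}$$

Within these limits, the errors may depend on the state in any way. After $N\ge1$ iterations, the system is controlled by

$$\hat v_N(x)\in\arg\min_u\{U(x,u)+\hat V_N(F(x,u))\}, \tag{5}$$

where the minimum is assumed to exist.

The *width* $\omega_i=\bar\vartheta_i/\underline\vartheta_i\ge1$ measures the accuracy of the approximator. Multiplying its output by a constant changes $\bar\vartheta_i$ but not $\omega_i$. Hence we regard the widths as given and the *gains* $\bar\vartheta_i$ as free.

If $\Psi=0$ and $\underline\vartheta_i=\bar\vartheta_i=\vartheta_i$, the run is unique, and

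$$T\hat V_N(x_0)=\inf_{u_0,\ldots,u_N}\sum_{k=0}^{N}w_kU(x_k,u_k),\qquad w_0=1,\quad w_k=\vartheta_N\vartheta_{N-1}\cdots\vartheta_{N-k+1}. \tag{6}$$

Then (5) is the MPC law with weights $w_0,\ldots,w_N$. Up to a common factor, every sequence of positive weights arises in this way.

To a schedule we attach the following numbers. Let

$$\chi(t)=\max\Big\{1,\frac{1+\varphi t}{1+\varphi}\Big\},$$

and define

$$t_0=\bar\psi,\qquad t_i=\bar\vartheta_is_{i-1},\qquad s_i=\chi(t_i), \tag{7}$$

$$b_0=\frac{\underline\psi}{s_0},\qquad b_i=\underline\vartheta_i\min\Big\{1,\frac{1+\varphi s_{i-1}b_{i-1}}{1+\varphi t_i}\Big\}, \tag{8}$$

$$\Gamma_N=\frac{s_N}{\big(1-\varphi s_N(1-b_N)_+\big)_+}. \tag{9}$$

### 3.2 Properties of the Scheduled Iteration

The first lemma is a form of the estimates of Lincoln and Rantzer [2006] and Wei and Liu [2014].

**Lemma 1.** Under Assumptions 1 and 2, every run satisfies $\hat V_i\le t_iJ^*$ and $T\hat V_i\le s_iJ^*$.

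**Proof.** Suppose $\hat V_i\le t_iJ^*$, which is true for $i=0$. Fix $x,u$, write $U=U(x,u)$, and put $y=J^*(F(x,u))\in[0,\varphi U]$. The inequality $U+t_iy\le\chi(t_i)(U+y)$ is affine in $y$ and holds at both ends of this interval. Taking the infimum over $u$ gives $T\hat V_i\le s_iJ^*$. By (4), $\hat V_{i+1}\le t_{i+1}J^*$. ∎

**Lemma 2.** Under Assumptions 1 and 2, every run satisfies $\hat V_i\ge b_iT\hat V_i$.

**Proof.** By Lemma 1, $\Psi\ge\underline\psi J^*\ge b_0T\Psi$. Suppose the claim holds for $i-1$. Fix $x,u$, write $x'=F(x,u)$, and put $y=T\hat V_{i-1}(x')$. Lemma 1 and (3) give $0\le y\le\varphi s_{i-1}U$. The inequality

$$\underline\vartheta_i(U+b_{i-1}y)\ge b_i(U+\bar\vartheta_iy)$$

is affine in $y$, and by (8) it holds at both ends of this interval. Since $\hat V_{i-1}(x')\ge b_{i-1}y$ and $\hat V_i(x')\le\bar\vartheta_iy$,

$$\underline\vartheta_i\big(U+\hat V_{i-1}(x')\big)\ge b_i\big(U+\hat V_i(x')\big)\ge b_iT\hat V_i(x).$$

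Take the infimum over $u$ and apply (4). ∎

**Theorem 1.** Under Assumptions 1 and 2, if $\Gamma_N<\infty$, then $J^{\hat v_N}\le\Gamma_NJ^*$ for every run and every choice of minimizers in (5).

**Proof.** Let $W=T\hat V_N$, $u=\hat v_N(x)$ and $x'=F(x,u)$. Lemma 1 and (3) give $W(x')\le\varphi s_NU(x,u)$. By Lemma 2,

$$W(x)\ge U(x,u)+b_NW(x')\ge W(x')+\big(1-\varphi s_N(1-b_N)_+\big)U(x,u).$$

Sum along the closed-loop trajectory and use $0\le W\le s_NJ^*$. ∎

If also $U(x,u)\ge a(|x|)$ for a class $\mathcal K$ function $a$, and $J^*$ is continuous at the origin, this bound implies global asymptotic stability.

Next we show that $\Gamma_N$ cannot be reduced. The examples are first built on finite graphs. The device of making a greedy controller postpone a necessary payment is familiar from discounted examples (Bertsekas and Tsitsiklis [1996]; Scherrer and Lesner [2012]). The additional task here is to make Lemmas 1 and 2 tight at the same state, for an arbitrary schedule.

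Consider a finite directed graph with a vertex $0$ whose only outgoing edge is a loop of cost zero. Every other edge $(v,w)$ has a cost $c_{vw}>0$, and every vertex has a path to $0$. Let $J(v)$ be the least cost of such a path, and let $TV(v)=\min_w\{c_{vw}+V(w)\}$. We require

$$J(w)\le\varphi c_{vw}\quad\text{for every edge }(v,w). \tag{10}$$

A *marked graph* is such a graph together with a mark, low or high, for each nonzero vertex and each index $i=0,\ldots,N$. The marks determine a run on the graph:

- At index $0$, $\hat V_0(v)$ is $\underline\psi J(v)$ if the mark is low and $\bar\psi J(v)$ if it is high.
- At index $i\ge1$, $\hat V_i(v)$ is $\underline\vartheta_iT\hat V_{i-1}(v)$ if the mark is low and $\bar\vartheta_iT\hat V_{i-1}(v)$ if it is high.

All these functions vanish at $0$. Unspecified marks are high. We write $aG$ for the marked graph $G$ with all costs multiplied by $a>0$. This multiplies $J$ and every $\hat V_i$ by $a$.

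**Lemma 3.** For $i=0,\ldots,N$, there is a marked graph $G_i$ with a vertex $r_i$ such that no edge enters $r_i$, the only low mark at $r_i$ has index $i$, and

$$J(r_i)=1,\qquad T\hat V_i(r_i)=s_i,\qquad \hat V_i(r_i)\le b_is_i. \tag{11}$$

**Proof.** Let $G_{-1}$ have one nonzero vertex $r_{-1}$, joined to $0$ by an edge of cost $1$. Suppose $G_{i-1}$ has been constructed. The mark of index $i$ at $r_{i-1}$ is high, so in $G_{i-1}$ we have $J(r_{i-1})=1$ and $\hat V_i(r_{i-1})=t_i$.

Put $c=s_i/(1+\varphi t_i)$. To the graph $\varphi c\,G_{i-1}$ add a vertex $r_i$, marked low at index $i$. Give it an edge of cost $c$ to $r_{i-1}$ and an edge of cost $s_i$ to $0$. Both edges satisfy (10), and

$$J(r_i)=\min\{s_i,\,c(1+\varphi)\}=s_i/\chi(t_i)=1,$$

$$T\hat V_i(r_i)=\min\{s_i,\,c(1+\varphi t_i)\}=s_i.$$

If $i=0$, then $\hat V_0(r_0)=\underline\psi=b_0s_0$. If $i\ge1$, then (11) for $G_{i-1}$ gives

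$$\hat V_i(r_i)\le\underline\vartheta_i\min\{s_i,\,c(1+\varphi s_{i-1}b_{i-1})\}=b_is_i.\qquad∎$$

Call an edge $(v,w)$ *forced* if $w$ is the unique minimizer of $c_{vw}+\hat V_N(w)$.

**Lemma 4.** If $0<\gamma<\Gamma_N$, some marked graph has a finite walk of forced edges, starting at a vertex $z\ne0$, whose cost exceeds $\gamma J(z)$. If $\varphi s_N(1-b_N)>1$, some marked graph has a forced loop at a nonzero vertex.

**Proof.** Write $s=s_N$, $b=b_N$ and $\lambda_*=\varphi s/(1+\varphi sb)$.

*Case 1: $b>1$.* Here $\Gamma_N=s$. In $G_N$, lower the cost of the edge $(r_N,0)$ to a number in $(\gamma,s)$. This edge becomes forced, and $J(r_N)\le1$.

*Case 2: $b\le1$ and $\lambda_*\le1$.* Choose $0<\lambda<\lambda_*$. For $k=0,\ldots,K$, take a copy of $\varphi\lambda^{k-1}G_N$ and call its vertex $r_N$ by the name $z_k$. The copies share only the vertex $0$. For $k<K$, add an edge $(z_k,z_{k+1})$ of cost $\lambda^k$.

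The new edges do not change the values at vertices other than the $z_k$. At each $z_k$ they can only lower $J$ and $\hat V_N$. Thus $J(z_{k+1})\le\varphi\lambda^k$, and (10) holds. At $z_k$, the new edge gives

$$\lambda^k+\hat V_N(z_{k+1})\le\lambda^k(1+\varphi sb)<\varphi s\lambda^{k-1},$$

whereas each old edge gives $\varphi s\lambda^{k-1}$. So all new edges are forced. The cost of the walk $z_0,\ldots,z_K$, divided by $J(z_0)$, is at least

$$\frac{\lambda}{\varphi}\sum_{k=0}^{K-1}\lambda^k.$$

Let $K\to\infty$ and then $\lambda\uparrow\lambda_*$. The limit is $\lambda_*/(\varphi(1-\lambda_*))=\Gamma_N$, also when $\lambda_*=1$.

*Case 3: $\lambda_*>1$, that is, $\varphi s(1-b)>1$.* In $\varphi G_N$, add a loop of cost $1$ at $r_N$. Condition (10) holds. The loop gives at most $1+\varphi sb<\varphi s$, so it is forced. Repeating it gives walks of arbitrarily large cost. ∎

These graphs can all be placed inside one continuous problem.

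**Theorem 2.** Fix $\varphi,\underline\psi,\bar\psi$ as in Section 2. There is a problem with $n=m=1$, $F(x,u)=u$, a Lipschitz and radially unbounded utility, and a continuous $\Psi$, which satisfies Assumptions 1 and 2 and has the following properties for every $N\ge1$ and every schedule.

(i) For each $\gamma<\Gamma_N$, there are a run of continuous functions and a state $x$ such that $J^{\hat v_N}(x)>\gamma J^*(x)$.

(ii) If $\varphi s_N(1-b_N)>1$, there are a run of continuous functions and a state $x\ne0$ such that $F(x,\hat v_N(x))=x$.

Both statements hold for every choice of minimizers in (5).

**Proof.** *Step 1: a countable family of graphs.* Fix $N$ and a rational $\gamma>0$, and regard the first $N$ pairs of a schedule as a point $p\in\mathbb R^{2N}$. For each $p$ with $\Gamma_N>\gamma$, take the marked graph of Lemma 4. With this graph and its marks held fixed, $J$ does not depend on $p$, and the values $\hat V_i(v)$ are continuous in $p$. Hence its forced edges remain forced on a bounded neighborhood of $p$. Countably many of these neighborhoods cover the set where $\Gamma_N>\gamma$. Do the same for the set where $\varphi s_N(1-b_N)>1$, using forced loops.

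Collecting the graphs for all $N$ and $\gamma$ gives a sequence $G^{(1)},G^{(2)},\ldots$. Rescale $G^{(j)}$ so that its positive costs are at least $j$. Choose $R_j\ge1$ larger than all the values $J(v)$, $\hat V_i(v)$ and $T\hat V_i(v)$ in $G^{(j)}$, for all marked indices $i$ and all $p$ in its neighborhood.

*Step 2: the utility.* Identify the vertices $0$ of all the graphs with the origin. Place the other vertices on the positive real axis so that each nonzero vertex $v$ of $G^{(j)}$ is at distance greater than $4R_j$ from every other vertex. The intervals $I_v=[v-R_j,v+R_j]$ are disjoint. Define

$$U(x,u)=\min_{(v,w)}\{c_{vw}+|x-v|+|u-w|\}, \tag{12}$$

where the minimum is over all edges, including the loop at $0$. Only finitely many edges start in any bounded interval, so the minimum is attained. The function $U$ is Lipschitz and radially unbounded, with $U(0,0)=0$ and $U\ge\min\{1,|x|+|u|\}$. In particular, the minimum in (5) exists whenever $\hat V_N$ is continuous. For $V\ge0$,

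$$TV(x)=\min_v\Big\{|x-v|+\min_w\Big[c_{vw}+\inf_u\big(|u-w|+V(u)\big)\Big]\Big\}. \tag{13}$$

Thus $TV$ is always Lipschitz.

*Step 3: the optimal cost.* Let $\bar J(x)=\min_v\{|x-v|+J(v)\}$. This function is 1-Lipschitz, vanishes at $0$, and equals $J(v)+|x-v|$ on $I_v$. By (13), $T\bar J=\bar J$. Every trajectory of finite cost tends to $0$, so telescoping gives $\bar J\le J^*$. Following graph edges gives the reverse inequality. Hence $J^*=\bar J$.

For an edge attaining (12), condition (10) and $\varphi\ge1$ give

$$J^*(u)\le J(w)+|u-w|\le\varphi U(x,u).$$

This is Assumption 1. Set $\Psi=\psi J^*$, where $\psi:\mathbb R\to[\underline\psi,\bar\psi]$ is continuous and, on each $I_v$, equals the constant selected by the mark of index $0$. The problem is now fixed.

*Step 4: the run.* Given $N$ and a schedule, choose a graph $G^{(j)}$ from Step 1 that serves it. For (i), use a rational number between $\gamma$ and $\Gamma_N$. Set $\hat V_i=\theta_i\,T\hat V_{i-1}$, where $\theta_i:\mathbb R\to[\underline\vartheta_i,\bar\vartheta_i]$ is continuous and, on the intervals $I_v$ of this graph, equals the constant selected by the mark of index $i$. All these functions vanish at $0$.

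We claim that, for $i\le N$ and each nonzero vertex $v$ of $G^{(j)}$, the value $\hat V_i(v)$ equals its value on the graph, and $\hat V_i\ge\hat V_i(v)$ on $I_v$. This holds for $i=0$ by Step 3. Suppose it holds for $i$.

For every vertex $w$ of $G^{(j)}$, the point $u=w$ is the unique minimizer of $|u-w|+\hat V_i(u)$. This is clear for $w=0$. For $w\neq0$, it follows from the claim inside $I_w$, and from $|u-w|>R_j>\hat V_i(w)$ outside $I_w$.

For $x\in I_v$, the term of (13) belonging to $v$ is therefore $|x-v|$ plus the graph value of $T\hat V_i(v)$. It is less than $2R_j$, while every other term exceeds $3R_j$. Since $\theta_{i+1}$ is constant on $I_v$, the claim follows for $i+1$.

The same computation with $i=N$ shows that, if $(v,w)$ is forced, then $u=w$ is the unique minimizer in (5) at $x=v$, and $U(v,w)=c_{vw}$. The closed loop therefore follows the forced walk or loop of Lemma 4. ∎

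Theorems 1 and 2 show that $\Gamma_N$ is exactly the worst-case value of $J^{\hat v_N}/J^*$. Because the problem in Theorem 2 does not depend on the schedule, tuning the schedule with full knowledge of the problem cannot improve the worst case.

### 3.3 Design of the Optimal Schedule

For given widths, define

$$\delta_0=\frac{1+\varphi\underline\psi}{(1+\varphi)\chi(\bar\psi)},\qquad \delta_i=\frac{1+\varphi\,\delta_{i-1}/\omega_i}{1+\varphi}. \tag{14}$$

Assumption 2 gives $0<\delta_0<1$, and hence $0<\delta_i<1$ for all $i$.

**Theorem 3.** Every schedule with widths $\omega_1,\ldots,\omega_N$ satisfies

$$\Gamma_N\ge\frac{1}{\big((1+\varphi)\delta_N-\varphi\big)_+}. \tag{15}$$

Equality holds for the gains

$$\bar\vartheta_1=1/\chi(\bar\psi),\qquad \bar\vartheta_2=\cdots=\bar\vartheta_N=1. \tag{16}$$

If $\delta_N>\rho$, no other gains give equality. If $\delta_N<\rho$, conclusion (ii) of Theorem 2 holds for every choice of gains.

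**Proof.** Combine the two recursions into the single quantity

$$d_i=\frac{1/s_i+\varphi b_i}{1+\varphi}>0.$$

Then $d_0=\delta_0$ and

$$(1+\varphi)d_N-\varphi=1/s_N-\varphi(1-b_N). \tag{17}$$

By (9),

$$1/\Gamma_N\le\big((1+\varphi)d_N-\varphi\big)_+,\quad\text{with equality if }b_N\le1. \tag{18}$$

We have $1+\varphi s_{i-1}b_{i-1}=(1+\varphi)s_{i-1}d_{i-1}$ and $\underline\vartheta_is_{i-1}=t_i/\omega_i$. Bounding the minimum in (8) by its second entry gives

$$d_i\le H(t_i,\,d_{i-1}/\omega_i),\qquad H(t,y)=\frac{1}{(1+\varphi)\chi(t)}+\frac{\varphi ty}{1+\varphi t}, \tag{19}$$

with equality if $b_{i-1}\le\bar\vartheta_i$. Explicitly,

$$H(t,y)=\begin{cases}\dfrac1{1+\varphi}+\dfrac{\varphi t}{1+\varphi t}\,y,&0<t\le1,\\[2ex] y+\dfrac{1-y}{1+\varphi t},&t\ge1.\end{cases}$$

For $0<y<1$, the first expression is strictly increasing in $t$ and the second is strictly decreasing. So $t=1$ is the unique maximizer, and $H(1,y)=(1+\varphi y)/(1+\varphi)$ is strictly increasing in $y$.

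By induction, $d_i\le\delta_i$ for all $i$, and $d_N=\delta_N$ is possible only if $t_1=\cdots=t_N=1$. By (7), this last condition is equivalent to (16). Together with (18), this proves (15) and the uniqueness statement.

Under (16), we have $b_0\le1/s_0=\bar\vartheta_1$, and $b_i\le\underline\vartheta_i\le1$ for $1\le i\le N$. Thus (18) and (19) are equalities, and (15) is attained.

Finally, if $\delta_N<\rho$, then (17) is negative for all gains. This means that $\varphi s_N(1-b_N)>1$. ∎

The optimal gains depend neither on $N$ nor on the widths. For weighted MPC, the theorem takes the following form.

**Corollary 1.** Let $\Psi=0$, and let the control law minimize (6) with arbitrary positive weights. Its worst-case cost ratio over the problems satisfying Assumption 1 is at least

$$\frac1{(1-\varphi\rho^N)_+}.$$

Equal weights attain this value, and only equal weights do so when $\varphi\rho^N<1$. If

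$$N<\frac{\ln\varphi}{\ln(1+1/\varphi)}, \tag{20}$$

then, on the single problem of Theorem 2, every positive weighting produces a nonzero closed-loop equilibrium.

**Proof.** Take $\underline\psi=\bar\psi=0$ and $\omega_i=1$. Then $1-\delta_N=\rho^{N+1}$, so $(1+\varphi)\delta_N-\varphi=1-\varphi\rho^N$. Condition (20) says that this number is negative. The run is unique, and Theorems 1–3 apply. ∎

The upper bound for equal weights also follows from the estimate of Lincoln and Rantzer [2006]. The content of Corollary 1 is that no other weighting improves on it. For constant factors, the threshold can be written explicitly.

**Corollary 2.** Let $\varphi>1$, $\underline\psi=\bar\psi=0$ and $\underline\vartheta_i=\bar\vartheta_i=\vartheta$. Then $\Gamma_N<\infty$ if and only if

$$\begin{cases}\varphi(1-\vartheta)+\varphi\vartheta\Big(\dfrac{\varphi\vartheta}{1+\varphi\vartheta}\Big)^N<1,&\text{when }\vartheta\le1,\\[2ex] \displaystyle\sum_{j=1}^N(\rho\vartheta)^{-j}>\varphi^2-1,&\text{when }\vartheta\ge1.\end{cases} \tag{21}$$

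This holds for all large $N$ if and only if

$$\frac{\varphi-1}{\varphi}<\vartheta<\frac{\varphi}{\varphi-1}.$$

**Proof.** Since $b_i\le\vartheta$ for all $i$, the second entry always attains the minimum in (8).

If $\vartheta\le1$, then $s_i=1$ and $\vartheta-b_N=\vartheta\big(\varphi\vartheta/(1+\varphi\vartheta)\big)^N$. Substitution in (9) gives the first line.

If $\vartheta\ge1$, equality in (19) gives $1-d_i=(\rho\vartheta s_{i-1}/s_i)(1-d_{i-1})$. Hence

$$1-d_N=\frac{\rho(\rho\vartheta)^N}{s_N},\qquad s_N=(\rho\vartheta)^N+\frac1{1+\varphi}\sum_{j=0}^{N-1}(\rho\vartheta)^j.$$

By (9) and (17), $\Gamma_N<\infty$ exactly when $d_N>\rho$, which is the second line. Letting $N\to\infty$ in (21) gives the last statement. ∎

**Remark 1.** For constant $\varphi$, the criterion of Wei and Liu [2014] accepts factors up to nearly $1/\rho$. At $\vartheta=1/\rho$, condition (21) requires $N>\varphi^2-1$, compared with about $\varphi\ln\varphi$ at $\vartheta=1$. State-dependent errors must be much smaller than that criterion allows. For $\Psi=0$ and a constant width $\omega$, the sequence (14) increases to $1/(1+\varphi(1-1/\omega))$. So some choice of gains and $N$ has a finite guarantee if and only if $1-1/\omega<\varphi^{-2}$.

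**Remark 2.** Assumption 1 implies the usual cost controllability condition $J^*(x)\le(1+\varphi)\inf_uU(x,u)$. The obstruction (20) therefore applies to that larger class as well. In that class, with the standard comparison bounds on the utility, equal weights are known to stabilize when $N>1+\ln\varphi/\ln(1+1/\varphi)$ (Grüne et al. [2010]; Grüne and Pannek [2017]). The two thresholds differ by one stage.

**Remark 3.** The results are worst-case statements for the class described by $\varphi,\underline\psi,\bar\psi$. Weights can help when more is known. For example, Grüne et al. [2010] obtain improvements from a final weight under a stage-by-stage decay bound. Our results also do not cover corrections designed separately for each state, or control laws that vary with time.

### 3.4 Summary of the Optimally Scheduled Iteration

Theorem 3 leads to the following procedure.

**Algorithm 1.** Generalized value iteration with minimax optimal gains

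*Initialization:* Choose $\Psi$, constants $\varphi,\underline\psi,\bar\psi$ satisfying Assumptions 1 and 2, and a target ratio $\Gamma>1$. Set $\hat V_0=\Psi$ and $i=1$, and compute $\delta_0$ from (14).

*Iteration:*

1. Compute an approximation $\tilde V_i$ of $T\hat V_{i-1}$, with constants $0<l_i\le h_i$ such that $l_iT\hat V_{i-1}\le\tilde V_i\le h_iT\hat V_{i-1}$.
2. Set $\hat V_i=\tilde V_i/h_i$. If $i=1$, divide also by $\chi(\bar\psi)$.
3. Compute $\delta_i$ from (14) with $\omega_i=h_i/l_i$.
4. If $(1+\varphi)\delta_i-\varphi\ge1/\Gamma$, return $\hat v_i$. Otherwise increase $i$ and go to Step 1.

A returned law satisfies $J^{\hat v_i}\le\Gamma J^*$. For a given sequence of widths, no other gains guarantee this ratio for the whole class at an earlier iteration. If the procedure never stops, no gains guarantee it at any iteration.

## 4. NUMERICAL STUDIES

The numbers in this section are evaluations of (7)–(9), with $\varphi=2$ and $\omega_i=1$. Table 1 compares five schedules for $\Psi=0$. Only exact value iteration has a finite guarantee at $N=2$.

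**Table 1.** Worst-case cost ratio $\Gamma_N$.

| Schedule | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|
| Exact, $\vartheta_i=1$ | 9 | 2.45 | 1.65 |
| Discounted, $\vartheta_i=4/5$ | ∞ | 4.40 | 2.70 |
| Increasing weights, $\vartheta_i=5/4$ | ∞ | 5.39 | 2.74 |
| Anchored, $\vartheta_i=i/(i+1)$ | ∞ | 8.75 | 3.32 |
| Final weight, $\vartheta_1=2$ and $\vartheta_i=1$ for $i\ge2$ | ∞ | 11.67 | 2.94 |

The failure in the third row can be checked directly. Take a vertex $z$ with a loop of cost $9$ and a path to $0$ with costs $6,4,8$. Condition (10) holds. With the weights $1,\,5/4,\,25/16$, leaving at once costs $23.5$, while waiting one step costs $22.75$. The controller therefore waits forever. With equal weights, the two costs are $18$ and $19$, and it leaves.

The single correction in (16) matters when the initial function may be large. For $\underline\psi=0$ and $\bar\psi=100$, exact value iteration has a finite guarantee only when $(3/2)^N>134$, that is, from $N=13$. After the first iterate is divided by $\chi(100)=67$, the condition becomes $(3/2)^N>200/67$, which holds from $N=3$.

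## 5. CONCLUSION

Under Assumptions 1 and 2, the worst-case cost of the greedy control law has been determined exactly for every schedule of relative errors, and the best gains have been identified. One initial rescaling helps when the initial function may exceed the optimal cost. After that, moving the upper error factor away from one in either direction strictly worsens a finite optimal guarantee. Consequently, no weighting of the stage costs shortens the stabilizing horizon of order $\varphi\ln\varphi$ for this class. The worst-case utility constructed here is not convex, and we leave open whether the same conclusion holds for linear systems with quadratic costs.
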